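# Calibration without Sidestepping: Tight Bounds for Independent Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster predicts $T$ independent outcomes, each taking one of $K$ values, and is told the distribution of every outcome in advance. Predicting the overall average gives calibration error $O(\sqrt T)$ at time $T$. We ask how small the error can be kept at *all* times up to $T$. This measures what the early stopping technique of Qiao and Valiant can prove without their second technique, sidestepping.

We determine the optimal exponent for every fixed $K$. For binary outcomes the error is $\Theta(\sqrt T)$, so early stopping alone gains nothing over fair coins. For larger $K$ the error is $\tilde\Theta(T^{\alpha_{K-2}})$, where $\alpha_d=\frac{2^{d+1}-1}{3\cdot 2^d-1}$. Thus three, four and five outcomes give the exponents $3/5$, $7/11$ and $15/23$. If the forecaster never observes the outcomes, the error is $\Theta(T^{\alpha_{K-1}})$. In terms of the exponent, feedback is worth exactly one outcome.

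## 1 Introduction

We consider a forecaster who knows the probabilities of all future events, but does not know when its predictions will be audited. The events are independent, and their probabilities change over time according to a public schedule. The forecaster wants to be well calibrated whenever the audit takes place.

This problem arises from the work of Qiao and Valiant [QV21], who proved the first super-$\sqrt T$ lower bound for sequential calibration. Their adversary combines two techniques. *Early stopping* converts a large error at an intermediate time into a large final error. *Sidestepping* selects later probabilities so that the forecaster cannot use them to repair earlier errors. They observe that any fixed schedule is defeated by predicting its average, and they introduce early stopping to punish this response. This leaves a natural question:

> *How much calibration error can a fixed, public schedule force with early stopping alone?*

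Later work has characterized the exponent of the adversarial binary problem, which lies between $0.58008$ and $0.60791$ [Noa26]. That lower bound holds even if the forecaster sees the current probability. Like its predecessors, however, it keeps the *future* probabilities hidden, so it does not address our question.

### 1.1 The Prediction Setting

Fix $K\ge2$, and let $\mathcal S\subset\mathbb R^K$ be the probability simplex. A *schedule* is a sequence $x_1,\dots,x_T\in\mathcal S$. The outcomes $y_t\in\{e_1,\dots,e_K\}$ are independent, with $\mathbb E y_t=x_t$.

The forecaster sees the schedule and chooses a finite set of allowed predictions in $\mathcal S$. At step $t$ it makes a possibly randomized prediction $p_t$ from this set, and then observes $y_t$. Define
$$
\Delta_p(t)=\sum_{s\le t:\,p_s=p}(y_s-p),\qquad
\mathrm{calerr}(t)=\sum_p\|\Delta_p(t)\|,\qquad
\mathrm{maxerr}(T)=\max_{t\le T}\mathrm{calerr}(t).
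$$
All norms are $\ell_\infty$ norms, so for $K=2$ these are the definitions of [QV21]. We write $v(i)$ for the $i$-th coordinate of $v$. Hidden constants depend only on $K$, and $\tilde O$ also hides powers of $\log T$. In asymptotic arguments, $T$ is sufficiently large.

Our object of study is
$$
V_K(T)=\sup_{\text{schedules}}\ \inf_{\text{forecasters}}\ \mathbb E\,\mathrm{maxerr}(T).
$$
A forecaster is *blind* if its predictions are independent of the outcomes. Restricting the infimum to blind forecasters defines $V_K^{\rm blind}(T)$.

### 1.2 Obstacles Against Small Error

Three informal examples show where the exponents come from.

**Example 1 (Sweep).** Suppose the forecaster cuts time into blocks of length $m$ and predicts the average of each block. The finished blocks leave noise of order $T/\sqrt m$, and the current block has bias at most $m$. This gives error $O(T^{2/3})$ on every schedule. If the probability of a bit increases linearly, the bias is only $m^2/T$, and the error becomes $T^{3/5}$. With feedback one can do better on this schedule, by ending each block when its error crosses zero.

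**Example 2 (Idle coin).** In the sweep, split one of the two outcomes into two equally likely outcomes. The difference between their counts is pure noise. Its mean is the same at every step, so later steps offer no way to steer it back to zero. The error $T^{3/5}$ now survives feedback.

**Example 3 (Raster).** Let one probability make $T^{2/11}$ sweeps while a second makes a single sweep. The slow probability prevents a prediction from being reused across many fast sweeps. A block has bias $m^2/T^{9/11}$, and balancing this against the noise gives $T^{7/11}$.

The main difficulty is to show that no schedule is worse than these rasters and their higher-dimensional versions.

### 1.3 Our Results

Let
$$
\alpha_d=\frac{2^{d+1}-1}{3\cdot2^d-1},\qquad\text{so that}\qquad
(\alpha_0,\alpha_1,\alpha_2,\alpha_3,\dots)=\Big(\frac12,\frac35,\frac7{11},\frac{15}{23},\dots\Big).
$$

**Theorem 1.** *For every fixed $K\ge2$, we have $\Omega(T^{\alpha_{K-2}})\le V_K(T)\le\tilde O(T^{\alpha_{K-2}})$.*

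**Theorem 2.** *For every fixed $K\ge2$, we have $V_K^{\rm blind}(T)=\Theta(T^{\alpha_{K-1}})$.*

Both lower bounds use explicit schedules, and both hold at a random audit time that is independent of the play. The upper bounds rest on two techniques.

**Alignment.** A group of steps can borrow a small share of later steps to move one coordinate of its average onto a grid. Groups that land on the same grid hyperplane form a problem of one dimension less. Each reduction roughly squares the number of subproblems, which explains the powers of two in $\alpha_d$.

**Planned cover-up.** A forecaster who knows the future can incur a bias on purpose, knowing that later steps will remove it. By adjusting how many of those steps it uses, it also removes the noise. For binary outcomes this idea gives a short proof with no logarithmic loss.

**Proposition 3.** $V_2(T)\le6\sqrt T$.

*Proof.* Identify outcomes and distributions with numbers in $[0,1]$, and put $\beta=\sqrt T$. The forecaster works in phases, with one prediction per phase. For a phase starting after time $t_0$, let
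$$
f_p(u)=\sum_{t_0<s\le u}(x_s-p),\qquad
I_u=\{p\in[0,1]:|f_p(u')|\le\beta\text{ for all }t_0<u'\le u\}.
$$
If $I_T\neq\emptyset$, predict a point of $I_T$ until the end.

Otherwise, let $u$ be the first time with $I_u=\emptyset$, and write $I_{u-1}=[a,b]$. By continuity, either $f_p(u)<-\beta$ throughout $[a,b]$ or $f_p(u)>\beta$ throughout $[a,b]$. The cases are symmetric, so consider the first. Then $a>0$, since $f_0\ge0$. By minimality of $a$, we have $f_a(w)=\beta$ for some $w<u$. Predict $a$, and end the phase at the first $t\in[w,u]$ with $\sum_{t_0<s\le t}(y_s-a)\le0$, or at $u$ if there is no such $t$.

Let $e$ and $Z$ be the sums of $y_s-a$ and $y_s-x_s$ over this phase. If the phase ends at $w$, or ends at $u$ with $e>0$, then $|Z|\ge\beta+|e|$. Otherwise its error has just crossed zero, and $|e|\le1$. In all cases $|e|\le1+Z^2/\beta$.

Each such phase lasts at least $\beta$ steps. Phases end at stopping times, so $\mathbb E\sum Z^2\le T/4$. The completed phases of this kind therefore contribute at most $\frac54\sqrt T$ in expectation. The phase in progress contributes at most $\beta+1+2\max_t|\sum_{s\le t}(y_s-x_s)|$. By Doob's inequality, this has expectation at most $3\sqrt T+1$. ∎

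In particular, if a binary product distribution forces $\mathrm{maxerr}(T)\ge B$ with probability $q$ against every forecaster, then $B\le6\sqrt T/q$. The early stopping argument of [QV21] therefore cannot give a super-$\sqrt T$ bound from any such distribution.

### 1.4 Related Work

Foster and Vohra [FV98] showed that adversarial binary sequences can be calibrated, with error $O(T^{2/3})$. After the lower bound of [QV21], Dagan et al. [DDF+25] improved both sides, and Noarov [Noa26] characterized the optimal exponent. For adversarial outcomes in high dimension, see [Tan26] and its references. To our knowledge, $V_K$ and $V_K^{\rm blind}$ have not been studied before.

Several ingredients have precedents. Cover-ups are discussed in [QV21], and deliberate biasing is central to [DDF+25]. Qiao and Zheng [QZ24] and Haghtalab et al. [HQYZ24] run a biased prediction until its error returns to zero. The latter paper is closest to our setting: it obtains polylogarithmic *smooth* calibration error at the *final* time for every known binary product distribution. Proposition 3 combines that stopping rule with a taut-string choice of phases (see [DK01]).

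Our lower bound separates bias from noise, as do Collina et al. [CLNR26], and Lemma 11 is a variant of their bound on adaptively bucketed noise. Huang et al. [HMRZ26] also distinguish the dimension of the means from the number of noisy coordinates. Those papers detect bias through multicalibration groups, whereas we have only prefixes.

Bárány and Doerr [BD06] partition a vector sequence so that the parts have nearly equal prefix sums. In Section 2, we instead need each part to stay close to its own average.

### 1.5 Organization of the Paper

Section 2 studies a noise-free problem and proves the upper bound in Theorem 2. Section 3 explains how feedback saves one dimension, and Section 4 lists open questions. Section 5 proves the upper bound in Theorem 1, and Section 6 proves both lower bounds. The appendices contain the deferred proofs.

## 2 Detour: Binning without Noise

A *piece* is a nonzero function $A:[T]\to[0,\infty)$, viewed as a fractional set of steps. Its *mass*, *center* and *bias at time $t$* are
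$$
|A|=\sum_sA(s),\qquad c(A)=\frac1{|A|}\sum_sA(s)x_s,\qquad
b_t(A)=\sum_{s\le t}A(s)\big(x_s-c(A)\big).
$$
The piece is *open* at time $t$ if $\min\operatorname{supp}A\le t<\max\operatorname{supp}A$. A piece that is not open has zero bias. Write $A\prec B$ if $\max\operatorname{supp}A<\min\operatorname{supp}B$. A *stream* is a sequence $A_1\prec A_2\prec\cdots$ of pieces.

A *plan* is a finite family of pieces that sum to the constant function $1$. Its *height* is $\max_t\sum_A\|b_t(A)\|$. The plan consisting of the $T$ single steps has height zero. We want a plan with few pieces and small height.

### 2.1 Regrouping and Alignment

A *regrouping* replaces a family of pieces by new pieces $P=\sum_Aa_{P,A}A$, where $a_{P,A}\ge0$ and $\sum_Pa_{P,A}=1$. Define
$$
\mathrm{cost}(P)=\sum_Aa_{P,A}|A|\,\|c(A)-c(P)\|.
$$
For every $z\in\mathcal S$, the triangle inequality gives
$$
\mathrm{cost}(P)\le2\sum_Aa_{P,A}|A|\,\|c(A)-z\|.\tag{1}
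$$
The *load* of a regrouping is the largest total cost of new pieces that are open at the same time. Splitting a piece into proportional parts costs nothing, and neither does merging pieces with equal centers.

**Lemma 4.** *A regrouping increases the height of a plan by at most its load.*

*Proof.* We have
$$
b_t(P)=\sum_Aa_{P,A}\Big(b_t(A)+\sum_{s\le t}A(s)\big(c(A)-c(P)\big)\Big).
$$
Hence $\|b_t(P)\|\le\sum_Aa_{P,A}\|b_t(A)\|+\mathrm{cost}(P)$. Sum over the open pieces $P$. ∎

The next lemma, proved in Appendix A, removes one dimension.

**Lemma 5 (Alignment).** *Consider a stream of total mass $m$ whose centers agree on a set $J$ of coordinates. Let $\beta,h>0$ and $\delta=\beta/(32Kh)$. The stream can be regrouped into at most $2+3m/h$ "retired" pieces and three streams of "aligned" pieces. Every new piece costs at most $6\beta$, and the load is $O(\beta)$.*

*Each aligned piece is a sum $P=R+Y$ of a main part and a tail, with $R\prec Y$. It comes with a coordinate $i\notin J$ and a number $m_P\ge\beta$. Writing*
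$$
v_P=|Y|\big(c(Y)-c(P)\big)=|R|\big(c(P)-c(R)\big),
$$
*we have:*

- *(a) coordinate $i$ of $c(P)$ lies in $\delta\mathbb Z$;*
- *(b) $\delta|R|\le|v_P(i)|=\|v_P\|\le2\delta|R|$;*
- *(c) $|Y|\le|R|$ and $|Y|\le4Km_P\|v_P\|/\beta$;*
- *(d) $\sum_Pm_P\le2m$;*
- *(e) each old piece contributes to exactly one main part or retired piece, and to at most two tails.*

*The same holds if the regrouping must also output, for each aligned piece, a "spare" piece equal to its tail.*

### 2.2 Iterating the Alignment

For an integer $d\ge0$, we use the following parameters throughout:
$$
L=T^{1/(3\cdot2^d-1)},\qquad L_j=L^{2^j},\qquad N=L_d,\qquad
M=\frac NL,\qquad \beta_j=\frac{N^2}{L_j},\qquad E=T^{\alpha_d}.
$$
They satisfy
$$
T=MN^2,\qquad E=\frac{N^2}{L}=MN=\frac TN=\sqrt{MT},\qquad
N^2\beta_{j+1}=\beta_j^2.\tag{2}
$$

Start with the stream of single steps. In *round* $j=0,\dots,d-1$, apply Lemma 5 to every current stream with $\beta=\beta_j$ and $h=N^2$. The grid spacing is then $\delta_j=1/(32KL_j)$. Set aside the retired pieces and any spares. Divide each output stream according to the aligned coordinate and its value. This gives the streams for the next round.

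**Lemma 6.** *Let $d\le K-1$. After $d$ rounds, the plan has height $O(E)$. Apart from spares, it consists of $O(M)$ retired pieces and $O(M)$ streams. Within each stream, the centers agree on $d$ coordinates.*

*Proof.* Round $j$ fixes one more coordinate and multiplies the number of streams by $O(L_j)$. Thus $j$ rounds leave $O(L_0\cdots L_{j-1})=O(L_j/L)$ streams. The load of round $j$ is $O(\beta_jL_j/L)=O(E)$, and the round retires $O(L_j/L+T/N^2)=O(M)$ pieces. Apply Lemma 4. ∎

### 2.3 Proof of the Upper Bound in Theorem 2

We first record how to turn pieces into predictions. Suppose that at step $t$ the forecaster picks one piece $C$ from a family, with conditional probability $w_t(C)$, and predicts a fixed value $p(C)$. Put
$$
\xi_t(C)=\mathbf 1[C\text{ is picked at }t]\,\big(y_t-p(C)\big)-w_t(C)\big(x_t-p(C)\big),\qquad
X_t(C)=\sum_{s\le t}\xi_s(C).
$$
Each $X_t(C)$ is a martingale whose coordinates sum to zero. For any set $\mathcal C$ of pieces, $\sum_{C\in\mathcal C}\|\xi_t(C)\|$ is at most the indicator of picking from $\mathcal C$ plus the probability of doing so. Therefore
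$$
\sum_{C\in\mathcal C}\|\xi_t(C)\|\le2,\qquad
\mathbb E\Big[\Big(\sum_{C\in\mathcal C}\|\xi_t(C)\|\Big)^2\,\Big|\,\text{past}\Big]\le4\sum_{C\in\mathcal C}w_t(C).\tag{3}
$$
If $w_t(C)\le2C(t)$ for all $t$, Doob's inequality gives
$$
\mathbb E\max_t\|X_t(C)\|=O\big(\sqrt{|C|}\big).\tag{4}
$$

Now take $d=K-1$, and run the rounds without spares. All pieces of a final stream have the same center, so we merge them at no cost. The resulting plan has $O(M)$ pieces and height $O(E)$. The blind forecaster with $w_t(C)=C(t)$ and $p(C)=c(C)$ satisfies
$$
\mathrm{calerr}(t)\le\sum_C\|b_t(C)+X_t(C)\|.
$$
By (4) and Cauchy–Schwarz, $\mathbb E\,\mathrm{maxerr}(T)=O(E+\sqrt{MT})=O(E)$. ∎

## 3 Overview of the Proof

With feedback, we stop one round earlier, at $d=K-2$. This leaves about $M$ streams. Each lies on a line and has mass about $N^2$. We can afford error $N$ per line, which is the noise of a single prediction used $N^2$ times. Keeping the bias below $N$, however, may require polynomially many predictions per line. Their noise must be cancelled, including the noise transverse to the line.

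The tails make this possible. Suppose that a tail $Y$ is used with prediction $p$. Multiplying its weight by $1+u$ changes the expected error of $p$ by $u|Y|(c(Y)-p)$. We multiply the weight of its spare by $1-u$, so the probabilities still sum to one. The spare predicts its own center, and therefore acquires no lasting bias. Since a tail comes after its main part, $u$ can depend on the noise of that main part.

The tail from round $j$ moves the coordinate aligned in that round and leaves the previously aligned coordinates unchanged. One further tail moves along the final line. These $K-1$ directions form a triangular system, which can cancel noise in any direction. The noise of the tails and spares themselves remains, but their masses are small enough for it to total $\tilde O(E)$.

## 4 Discussion

**Logarithmic factors.** Theorem 2 and the binary case of Theorem 1 are tight up to constants. We do not know whether the logarithmic factors in Theorem 1 are needed for $K\ge3$. We have also made no attempt to optimize the dependence on $K$.

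**Limited foresight.** For binary outcomes, seeing the current probability leaves the exponent above $0.58$ [Noa26], while seeing all future probabilities lowers it to $1/2$. It would be interesting to determine the exponent when probabilities are announced $T^a$ steps ahead, for $0<a<1$.

## 5 Proof of the Upper Bound in Theorem 1

By Proposition 3, we may assume $K\ge3$. Let $d=K-2$ and $\ell=\ln^2T$.

### 5.1 The Plan

Run the $d$ rounds of Section 2.2 with spares. Then apply the following lemma, proved in Appendix B, to each of the $O(M)$ remaining streams.

**Lemma 7.** *Consider a stream of mass $m$ whose centers agree on $K-2$ coordinates. By $O(1)$ regroupings of load $\tilde O(N)$, it can be turned into retired pieces, "protected" pieces $F=B+Z$ with $B\prec Z$, and one spare equal to $Z$ for each protected piece. Moreover:*

- *(a) $|B|\ge1$, and $|Z|(c(Z)-c(F))$ has norm $\ell\sqrt{|B|}$;*
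- *(b) the square roots of the masses of the retired and spare pieces sum to $\tilde O(N+m/N)$;*
- *(c) at every time, the open protected pieces satisfy $\sum_F\sqrt{|F|}=\tilde O(N)$;*
- *(d) each $B$ is a sum of terms $\theta A$, where $A$ is a piece of the stream and $\theta|A|\,\|c(A)-c(F)\|=O(\ell N)$. Each $A$ gives at most six terms in total.*

By Lemmas 4 and 6, the resulting plan has height $H=\tilde O(E+MN)=\tilde O(E)$.

### 5.2 Classification of Cells

We divide each protected piece $F=B+Z$ into smaller pieces, called *cells*, by retracing its construction. The piece $Z$ is a *tail cell*. The terms of $B$ in Lemma 7(d) are the *nodes of level $d-1$*.

In general, a node of level $j$ has the form $\theta P$, where $P=R+Y$ was aligned in round $j$. We treat it as follows.

- If $\theta|P|<\ell^2m_P^2/N^2$, the whole node becomes a *light cell*.
- Otherwise, $\theta Y$ becomes a *tail cell*. If $j=0$, then $\theta R$ becomes a *covered cell*. If $j>0$, write $R=\sum_Aa_AA$ in terms of the pieces aligned in round $j-1$. The terms $\theta a_AA$ become nodes of level $j-1$.

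By Lemmas 5(e) and 7(d), each aligned piece gives at most six nodes. Their coefficients $\theta$ sum to at most one. We can therefore split the spares proportionally, without changing $H$, so that every tail cell $Y$ has its own *twin* $Y'$: a separate piece of the plan that equals $Y$ as a function. Each unprotected piece of the plan, including each twin, is regarded as a single cell.

For a cell $C$, let $p(C)$ be the center of the piece of the plan that contains it. The *drift* of a tail cell $Y$ is
$$
v(Y)=|Y|\big(c(Y)-p(Y)\big).
$$
The *frame* of a covered cell $C$ consists of $Z$ and the tail cells of the $d$ nodes above $C$. It has $K-1$ members, and each member $Y$ satisfies $C\prec Y$.

### 5.3 Auxiliary Lemmas

The next lemma says that frames can cancel the noise of the covered cells. The one after it says that all other noise is affordable. Both are proved in Appendix B.

**Lemma 8.**

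*(a) For each covered cell $C$, there are linear functionals $a_{C,Y}$ of norm $O(1/\|v(Y)\|)$ such that every vector $\zeta$ with coordinate sum zero satisfies*
$$
\zeta=\sum_{Y\in\mathrm{frame}(C)}a_{C,Y}(\zeta)\,v(Y).
$$

*(b) For each tail cell $Y$, there is $\mu\ge1$ such that $\|v(Y)\|=\Omega(\ell\sqrt\mu)$ and the covered cells with $Y$ in their frame have total mass at most $\mu$.*

**Lemma 9.** *The cells that are not covered satisfy $\sum_C\sqrt{|C|}=\tilde O(E)$.*

We also use Freedman's inequality [Fre75]. If a martingale starts at zero, has increments at most $a$ in absolute value, and has total conditional variance at most $\sigma^2$, then its final absolute value exceeds $\lambda$ with probability at most $2\exp(-\lambda^2/(2\sigma^2+2a\lambda))$.

### 5.4 Putting Everything Together

The forecaster samples cells as in Section 2.3. It uses $w_t(C)=C(t)$, except that for a tail cell and its twin it uses
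$$
w_t(Y)=(1+u_Y)Y(t),\qquad w_t(Y')=(1-u_Y)Y(t).
$$
Here $u_Y$ is the truncation to $[-1,1]$ of
$$
u_Y^*=-\sum_{C:\,Y\in\mathrm{frame}(C)}a_{C,Y}\big(X_T(C)\big).
$$
Every cell in this sum ends before $Y$ begins, so $u_Y$ is known when it is needed. The weights are nonnegative and sum to one.

**Truncation is unlikely.** By (3) and Lemma 8, $u_Y^*$ is the final value of a martingale with increments $O(1/\ell)$ and total conditional variance $O(1/\ell^2)$. Hence $\Pr[|u_Y^*|>1]\le e^{-\Omega(\ell)}$. There are $O(T)$ tail cells, so with probability $1-o(1/T)$ none is truncated.

**Decomposing the error.** Assume that no truncation occurs. Let $\varphi_t(Y)=\sum_{s\le t}Y(s)/|Y|\in[0,1]$, so that
$$
\sum_{s\le t}Y(s)\big(x_s-p(Y)\big)=b_t(Y)+\varphi_t(Y)v(Y).
$$
Up to time $t$, the steps assigned to the cells of a protected piece $F$ have total signed error
$$
b_t(F)+\sum_{\text{tail }Y\text{ in }F}u_Yb_t(Y)+\sum_{C\text{ in }F\text{ not covered}}X_t(C)+G_t(F),
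$$
where
$$
G_t(F)=\sum_{\text{covered }C\text{ in }F}\Big(X_t(C)-\sum_{Y\in\mathrm{frame}(C)}\varphi_t(Y)\,a_{C,Y}\big(X_t(C)\big)\,v(Y)\Big).
$$
Here we used that $X_T(C)=X_t(C)$ whenever $\varphi_t(Y)>0$ for a member $Y$ of its frame.

A twin has signed error $(1-u_Y)b_t(Y)+X_t(Y')$. Any other unprotected piece $C$ has signed error $b_t(C)+X_t(C)$. Since the twins belong to the plan, $\sum_Y\|b_t(Y)\|\le H$. Therefore
$$
\mathrm{calerr}(t)\le3H+\sum_{C\text{ not covered}}\|X_t(C)\|+\sum_F\|G_t(F)\|.\tag{5}
$$

**Bounding the terms.** We know that $H=\tilde O(E)$. By (4) and Lemma 9, the maximum over $t$ of the first sum in (5) has expectation $\tilde O(E)$.

Before $F$ begins, $G_t(F)=0$. Once $F$ has ended, $G_t(F)=0$ by Lemma 8(a). For any fixed $t$, the vector $G_t(F)$ is a sum of the increments $\xi_s(C)$ transformed by deterministic linear maps of norm $O(1)$. By (3), Freedman's inequality and $|F|\ge1$,
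$$
\Pr\big[\|G_t(F)\|>\ell\sqrt{|F|}\big]\le e^{-\Omega(\ell)}.
$$
Take a union bound over the $O(T^2)$ pairs $(t,F)$, and apply Lemma 7(c). With probability $1-o(1/T)$, the last sum in (5) is $\tilde O(MN)=\tilde O(E)$ at all times.

Finally, $\mathrm{maxerr}(T)\le T$ on the failure events. Hence $\mathbb E\,\mathrm{maxerr}(T)=\tilde O(E)=\tilde O(T^{\alpha_{K-2}})$. ∎

## 6 Proof of the Lower Bounds

### 6.1 The Raster Schedule

Take $d=K-2$ for Theorem 1 and $d=K-1$ for Theorem 2, with the parameters of Section 2.2. Let $\psi(u)$ be the distance from $u$ to the nearest even integer, and define
$$
x_t(j)=\frac1{2K}\Big(1+\psi\Big(\frac t{EL_j}\Big)\Big),\qquad j=1,\dots,d.
$$
Divide the remaining probability equally among the other $K-d$ outcomes. Every coordinate is at least $1/(2K)$. For Theorem 1, the last two outcomes form the idle coin of Example 2.

The audit time $\tau$ is drawn independently of the play. It equals $T$ with probability $1/2$, and is otherwise uniform on $[T]$. Let $n_p$ be the total number of times $p$ is predicted.

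### 6.2 Auxiliary Lemmas

A prediction that is used often must be biased at a typical time.

**Lemma 10.** *There is a constant $C_1\ge1$ such that, for every $p\in\mathcal S$ and $I\subseteq[T]$, the vector $b(t)=\sum_{s\in I,\,s\le t}(x_s-p)$ satisfies*
$$
\mathbb E_\tau\|b(\tau)\|\ge\frac{|I|-C_1N^2}{2KN}.
$$

*Proof.* For $d=0$ we have $N^2=T$, and there is nothing to prove. Otherwise, call $t$ *near* if $|x_t(j)-p(j)|<1/L_{j-1}$ for every $j\le d$.

A time interval of length $O(EL_j)$ meets $O(1)$ monotone sweeps of coordinate $j$. In each sweep, the $j$-th condition holds on an interval of length $O(EL_j/L_{j-1})=O(EL_{j-1})$. Start with $[0,T]$, which has length $EL_d$, and apply this for $j=d,\dots,1$. The near times lie in $O(1)$ intervals of length $O(EL_0)=O(N^2)$. So there are at most $C_1N^2$ of them, for a suitable $C_1$.

Let $g_j(t)$ be the truncation of $L_j(x_t(j)-p(j))$ to $[-L_{j-1},L_{j-1}]$. Then
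$$
|g_j(t)|\le N,\qquad |g_j(t+1)-g_j(t)|\le\frac1E=\frac NT.
$$
The sum $\sum_jg_j(t)(x_t(j)-p(j))$ is nonnegative, and it is at least $1$ unless $t$ is near. Summation by parts gives
$$
|I|-C_1N^2\le\sum_{s\in I}\sum_{j\le d}g_j(s)\big(x_s(j)-p(j)\big)
\le KN\Big(\|b(T)\|+\frac1T\sum_{t\le T}\|b(t)\|\Big).\qquad∎
$$

Predictions that are used rarely must be noisy.

**Lemma 11.** *In either setting, there is a constant $c_2>0$ such that, for every $p$ and every integer $h\ge1$,*
$$
\mathbb E\|\Delta_p(T)\|\ge c_2\,\mathbb E[\min(n_p,h)]/\sqrt h.
$$

*Proof.* **Blind forecasters.** Condition on all the predictions, and assume $n_p\ge1$. The first coordinate of $\Delta_p(T)$ is $a+S$, where $a$ is fixed and $S$ is a sum of $n_p$ independent centered Bernoulli variables of variance $\Omega(1)$. By symmetrization and Hölder's inequality,
$$
2\,\mathbb E|a+S|\ge\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}=\Omega(\sqrt{n_p}).
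$$
It remains to note that $\sqrt{n_p}\ge\min(n_p,h)/\sqrt h$.

**Forecasters with feedback.** The variable $z_t=y_t(K-1)-y_t(K)$ is symmetric on $\{-1,0,1\}$, and $\mathbb Ez_t^2\ge1/K$. Put $\varepsilon=p(K)-p(K-1)$, and assume $\varepsilon\ge0$ by symmetry. The process
$$
S_t=\sum_{s\le t:\,p_s=p}(z_s+\varepsilon)
$$
satisfies $|S_T|\le2\|\Delta_p(T)\|$. If $\varepsilon>1/(2\sqrt h)$, the claim follows from $\mathbb ES_T=\varepsilon\,\mathbb En_p$. So assume $\varepsilon\le1/(2\sqrt h)$.

Let $\sigma$ be the first time at which $|S_t|>\sqrt h$, or $p$ has been used $h$ times, or $t=T$. Let $\nu$ be the number of uses of $p$ up to time $\sigma$. The stopped martingale $S_\sigma-\varepsilon\nu$ has second moment at most $\mathbb E\nu$. Its absolute value exceeds $\sqrt h/2$ whenever $|S_\sigma|>\sqrt h$. By Chebyshev's inequality,
$$
\mathbb E\min(n_p,h)\le\mathbb E\nu+h\Pr\big[|S_\sigma|>\sqrt h\big]\le5\,\mathbb E\nu.
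$$

Define $f$ by $f(0)=0$, with $f'$ increasing linearly from $0$ to $1$ on $[-2\sqrt h,2\sqrt h]$ and constant on either side. Then $f$ is convex and nondecreasing, so $f(S_t)$ is a submartingale. At each use of $p$ with $|S_{t-1}|\le\sqrt h$, its conditional expected increment is at least $\mathbb Ez_t^2/(8\sqrt h)$. Since $f(s)\le|s|$, we obtain
$$
\mathbb E|S_T|\ge\mathbb Ef(S_T)\ge\frac{\mathbb E\nu}{8K\sqrt h}.\qquad∎
$$

### 6.3 Putting Everything Together

Let $h=\lceil\Lambda N^2\rceil$, where $\Lambda\ge2C_1$ is a large constant. Call $p$ *popular* if $n_p\ge h$.

Suppose first that unpopular predictions account for at least $T/2$ steps in expectation. Lemma 11 gives
$$
\mathbb E\,\mathrm{calerr}(\tau)\ge\tfrac12\,\mathbb E\,\mathrm{calerr}(T)\ge\frac{c_2T}{4\sqrt h}=\Omega(E).
$$

Otherwise, popular predictions account for at least $T/2$ steps in expectation. Let
$$
X_p^*=\max_t\Big\|\sum_{s\le t:\,p_s=p}(y_s-x_s)\Big\|.
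$$
Doob's inequality gives $\mathbb E(X_p^*)^2\le4K\,\mathbb En_p$. We also have $X_p^*\,\mathbf 1[n_p\ge h]\le((X_p^*)^2+n_p)/\sqrt h$. Applying Lemma 10 to the realized set of uses of each popular prediction yields
$$
\mathbb E\,\mathrm{calerr}(\tau)\ge\mathbb E\sum_{p\text{ popular}}\Big(\frac{n_p}{4KN}-X_p^*\Big)
\ge\frac E{8K}-\frac{(4K+1)E}{\sqrt\Lambda}.
$$
This is $\Omega(E)$ when $\Lambda$ is large enough. Since $\mathrm{maxerr}(T)\ge\mathrm{calerr}(\tau)$, both lower bounds follow. ∎

## References

- [BD06] I. Bárány and B. Doerr. Balanced partitions of vector sequences. *Linear Algebra and its Applications*, 2006.
- [CLNR26] N. Collina, J. Lu, G. Noarov, and A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245.
- [DDF+25] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and P. Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. *STOC*, 2025.
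- [DK01] P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 2001.
- [Fre75] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- [FV98] D. P. Foster and R. V. Vohra. Asymptotic calibration. *Biometrika*, 1998.
- [HMRZ26] Z. Huang, J. Morgenstern, A. Roth, and C. J. Zhang. Instance-adaptive online multiclass multicalibration. arXiv:2610.15954.
- [HQYZ24] N. Haghtalab, M. Qiao, K. Yang, and E. Zhao. Truthfulness of calibration measures. arXiv:2407.13979.
- [Noa26] G. Noarov. Optimal sequential calibration. arXiv:2612.31356.
- [QV21] M. Qiao and G. Valiant. Stronger calibration lower bounds via sidestepping. *STOC*, 2021.
- [QZ24] M. Qiao and L. Zheng. On the distance from calibration in sequential prediction. *COLT*, 2024.
- [Tan26] J. Tang. Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.

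## A Deferred Proof from Section 2

For a family $W$ of pieces, write $|W|$ for its total mass, and let
$$
\mathrm{dev}(W)=\min_{z\in\mathcal S}\sum_{A\in W}|A|\,\|c(A)-z\|.
$$
This quantity is at most $|W|$ and vanishes for a single piece. It is continuous and nondecreasing as pieces are scaled up.

*Proof of Lemma 5.* Cut the stream greedily into maximal consecutive runs $W_1,\dots,W_r$ with $\mathrm{dev}(W_s)\le\beta$. For $s\le r-2$, let $U_s=W_{s+1}\cup W_{s+2}$. Maximality gives $\mathrm{dev}(U_s)>\beta$. Call $s$ *regular* if $s\le r-2$ and $|W_s|+|U_s|\le h$. At most $2+3m/h$ indices are not regular.

Process the indices in increasing order. Let $R$ be the sum of what remains of $W_s$ after its donations to earlier runs. We check below that at least half of each piece remains. Put $z=c(R)$. By (1), the cost of $R$ is at most $2\beta$. If $s$ is not regular, retire $R$.

Suppose that $s$ is regular. Assign each $A\in U_s$ to a coordinate $i$ and a sign $\sigma$ for which $\sigma\,(c(A)-z)(i)=\|c(A)-z\|$. One of these $2K$ classes has
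$$
g:=\sum_{A\text{ in the class}}|A|\,\|c(A)-z\|\ge\frac\beta{2K}.
$$
Its coordinate $i$ is not in $J$. If $Q$ is the sum of the class, then
$$
\|c(Q)-z\|=|(c(Q)-z)(i)|=g/|Q|.
$$

The center of $R+\lambda Q$ lies on the segment from $z$ to $c(Q)$, at distance
$$
\eta(\lambda)=\frac{\lambda g}{|R|+\lambda|Q|}
$$
from $z$. This distance is attained in coordinate $i$. Since $\eta(1/8)\ge\beta/(16Kh)=2\delta$, there is $\lambda\le1/8$ for which $\eta(\lambda)\in[\delta,2\delta]$ and coordinate $i$ of the center lies in $\delta\mathbb Z$.

Set $Y=\lambda Q$, $P=R+Y$ and $m_P=|U_s|\in[\beta,h]$. If spares are requested, take a second copy of $\lambda Q$. Each piece donates at most a quarter of itself to each of two earlier runs, so at least half remains.

Parts (a), (b), (d) and (e) follow from the construction. For (c), note that $\|c(Q)-z\|\ge\beta/(2Km_P)\ge16\delta$. Hence
$$
\|c(Y)-c(P)\|\ge\max\Big(14\delta,\ \frac\beta{4Km_P}\Big).
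$$
Both bounds in (c) now follow from $|Y|=\|v_P\|/\|c(Y)-c(P)\|$.

Finally, $\lambda g=\eta(\lambda)|P|\le2\delta h\le\beta$. By (1), $P$ costs at most $2(2\beta+\beta)=6\beta$, and its spare costs at most $2\beta$. Everything created at index $s$ is supported within $W_s\cup W_{s+1}\cup W_{s+2}$. Thus the residues of $s$ modulo $3$ give three streams, and the load is $O(\beta)$. ∎

## B Deferred Proofs from Section 5

*Proof of Lemma 7.* We cut the stream into blocks, compress each block into a few pieces, and attach tails taken from a later block.

**Blocks.** Scan the stream, adding each piece continuously to the current block $W$. Close the block when $\mathrm{dev}(W)|W|^2=N^5$, and start the next block with the rest of the current piece. The final block may fall short of equality.

A block cannot close while it contains only one piece. Hence each piece meets at most two blocks, and the $s$-th block ends before the $(s+2)$-th begins. For a block of mass $w$, put $k=N^2/w$. Then $\mathrm{dev}(W)\le k^2N$, with equality for all but the final block.

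**Bodies.** We process the blocks in order. When we reach $W$, its pieces may have been scaled down by donations, which does not increase the deviation. The numbers $w$ and $k$ always refer to the original block.

Let $z$ attain $\mathrm{dev}(W)$, and put $r_a=2^ak^2N/w$ for $a\ge0$. Place each remaining piece $A$ in the smallest class $a$ with $\|c(A)-z\|\le r_a$. Since $r_0=N^5/w^3\ge T^{-3}$, there are $O(\log T)$ classes. Class $a$ is a stream of mass at most $2k^2N/r_a$.

Apply Lemma 5 to class $a$, without spares, using $\beta=N$ and $h=kN/r_a$. This retires $O(k+1)$ pieces, and the grid spacing is $\delta=r_a/(32Kk)$. Every aligned center is within $r_a+2\delta$ of $z$. It is determined by its aligned coordinate and that coordinate's value, because $K-2$ other coordinates are fixed. So there are $O(k+1)$ distinct aligned centers.

Merge the aligned pieces with equal centers. Call the merged pieces and the pieces just retired the *bodies* of $W$. There are $O(\ell(k+1))$ bodies, so Cauchy–Schwarz gives
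$$
\sum_{B}\sqrt{|B|}=O\big(\sqrt\ell\,(N+\sqrt w)\big).\tag{6}
$$
At most two blocks are in progress at any time. Forming the bodies therefore has load $\tilde O(N)$.

**Inactive blocks.** Every block other than the final one has mass in $[1,T]$. Sort these blocks into $O(\log T)$ buckets, by the parity of their index and by $\lfloor\log_2w\rfloor$. Call a block *active* if $k\ge\ell$ and it has a successor in its bucket.

Retire all bodies of inactive blocks. By (6), the $O(\log T)$ inactive blocks with $k\ge\ell$ contribute $\tilde O(N)$ to the sum in (b). A block with $k<\ell$ has $w>N^2/\ell$, and so contributes $\tilde O(w/N)$.

**Tails.** Let $W$ be active, and let $U$ be its successor in its bucket. Then $U$ begins after $W$ ends, $|U|\le2w$, and $\mathrm{dev}(U)\ge k^2N/4$. Put $\rho=k^2N/(16w)$.

Fix a body $B$ of $W$. All centers lie on one line. On one side of $c(B)$, the pieces $A$ of $U$ therefore satisfy
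$$
g:=\sum_A|A|\,\|c(A)-c(B)\|\ge k^2N/8.
$$
If $Q$ is their sum, then $D:=\|c(Q)-c(B)\|=g/|Q|$ lies in $[\rho,1]$.

Retire $B$ if $\sqrt{|B|}<2\ell/\rho$. Together, such bodies contribute $\tilde O(k/\rho)=\tilde O(w/N)$ to (b).

Otherwise, choose $Z=\lambda Q$ with $|Z|\le|B|$ and
$$
\frac{|B||Z|}{|B|+|Z|}\,D=\ell\sqrt{|B|}.
$$
This is possible by continuity, since at $|Z|=|B|$ the left side is at least $|B|\rho/2\ge\ell\sqrt{|B|}$. Set $F=B+Z$, and take another copy of $Z$ as the spare. This proves (a), and it also gives
$$
\lambda g=|Z|D\le2\ell\sqrt{|B|}.\tag{7}
$$

The block $U$ donates only to $W$. By (6) and (7), the fraction taken from any of its pieces is at most
$$
2\sum_B\lambda=O(\ell^{3/2}/k^2)=O(\ell^{-1/2})<\tfrac12.
$$
So the donations are feasible. The same bounds give $\sum_B|Z|=\tilde O(N/\rho)=\tilde O(w/k^2)$. There are $\tilde O(k)$ bodies, and hence
$$
\sum_B\sqrt{|Z|}=\tilde O\big(\sqrt{w/k}\big)=\tilde O(w/N).
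$$
Summing over all blocks proves (b).

**The remaining bounds.** By (1) and (7), forming $F$ and its spare costs $O(\ell\sqrt{|B|})$. Both are supported between the start of $W$ and the end of $U$. At any time, at most two such spans per bucket are in progress. Together with (6), this bounds the load by $\tilde O(N)$ and proves (c).

For (d), a piece $A$ meets at most two blocks, and gives at most three terms in each by Lemma 5(e). A term $\theta A$ of $B$ belongs to a piece with center $c(B)$ and cost at most $6N$. Therefore
$$
\theta|A|\,\|c(A)-c(F)\|\le6N+|B|\,\|c(B)-c(F)\|=6N+\ell\sqrt{|B|}=O(\ell N),
$$
where we used $|B|\le w\le N^2$. ∎

*Proof of Lemma 8.* Fix a protected piece $F=B+Z$, and let $p=c(F)$. We first show that a node $\theta P$ of level $j$ and mass $\mu=\theta|P|$ satisfies
$$
\mu\,\|c(P)-p\|=O(\ell\beta_{j+1}).\tag{8}
$$
For $j=d-1$ this is Lemma 7(d), since $\beta_d=N$. For smaller $j$, let $\theta'P'$ be the parent node. Then $\mu\|c(P)-c(P')\|\le\mathrm{cost}(P')\le6\beta_{j+1}$. The parent has mass at least $\mu$, so $\mu\|c(P')-p\|=O(\ell\beta_{j+2})$ by induction. This proves (8).

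Suppose now that the node is not light, so $\mu\ge\ell^2m_P^2/N^2$. Write $P=R+Y$. The drift of its tail cell is
$$
v(\theta Y)=\theta v_P+\theta|Y|\big(c(P)-p\big).
$$
By Lemma 5(c), (8) and (2), the norm of the second term divided by that of the first is at most
$$
\frac{4Km_P}{\beta_j}\cdot\frac{O(\ell\beta_{j+1})\,N^2}{\ell^2m_P^2}
=O\Big(\frac{\beta_j}{\ell\,m_P}\Big)=O(1/\ell).\tag{9}
$$

For (a), fix a covered cell. Let $i_0,\dots,i_{d-1}$ be the coordinates aligned at the nodes above it, and let $i_d$ be one of the two remaining coordinates. These $K-1$ coordinates determine any vector with coordinate sum zero.

At level $j$, the unit vector $v_P/\|v_P\|$ vanishes on $i_0,\dots,i_{j-1}$ and equals $\pm1$ on $i_j$. The same holds for $v(Z)/\|v(Z)\|$ with $j=d$. On the chosen coordinates, these vectors form a triangular matrix with diagonal entries $\pm1$ and all entries in $[-1,1]$. Its inverse has norm $O(1)$. By (9), replacing its columns by the normalized drifts changes the matrix by $O(1/\ell)$. For large $T$ the inverse still has norm $O(1)$, which proves (a).

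For (b), the case of $Z$ is Lemma 7(a), with $\mu=|B|$. For the tail cell of a node, take $\mu$ to be the mass of that node. It contains every covered cell that uses this tail, and
$$
\sqrt\mu\ge\ell\beta_j/N=\ell N/L_j\ge\ell L_j,
$$
because $L_j^2\le N$ for $j<d$. In particular $\mu\ge1$. By Lemma 5(b) and (c),
$$
\theta\|v_P\|\ge\frac{\delta_j\mu}2=\frac{\mu}{64KL_j}\ge\frac{\ell\sqrt\mu}{64K}.
$$
Together with (9), this proves (b). ∎

*Proof of Lemma 9.* We bound the contribution of each kind of cell.

The $O(M)$ pieces retired during the $d$ rounds contribute $O(\sqrt{MT})=O(E)$.

For a piece $P=R+Y$ aligned in these rounds, Lemma 5(b) and (c) give $|Y|\le m_P|R|/N^2$. Hence $\sqrt{|Y|}\le(m_P+|R|)/N$. By Lemma 5(d), these bounds sum to at most $3T/N=3E$ in each round. Each such $Y$ accounts for $O(1)$ tail cells and parts of spares, all of mass at most $|Y|$. Their total contribution is $O(E)$.

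A light cell $\theta P$ contributes at most $\ell m_P/N$. Each $P$ gives at most six nodes, so the light cells contribute $O(\ell T/N)=\tilde O(E)$.

The remaining cells are the retired pieces, the tails $Z$ and their spares from Lemma 7. By part (b) of that lemma, they contribute $\tilde O(MN+T/N)=\tilde O(E)$. ∎
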